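# How Much Can an Adaptive Pick Keep? Sharp Calibration Sizes for Online Selective Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many past observations can be used to calibrate a conformal prediction interval after decision-driven online selection. The CAP algorithm of Bao, Huo, Ren and Zou obtains exact selection-conditional coverage by picking calibration points under two swap-symmetry conditions, but its picked set may be empty. We determine the largest set that any pick satisfying these conditions can guarantee at time $t$. For threshold rules, a linear-time median pick keeps one quarter of the data available to an oracle, and this fraction is optimal. For rules of dual VC dimension $d\ge2$, the answer is $t^{1/d}$ up to a factor $\log^2t$. For arbitrary rules it is $(1+o(1))\log_2t$, and the worst case is a single rule that remembers only the last decision. Without swap symmetry, the optimal fraction is one half, even for arbitrary rules. All our constructions control the false coverage-statement rate in finite samples.

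## 1 Introduction

Conformal prediction turns a fitted model into prediction intervals with distribution-free coverage (Vovk et al., 2005). In online screening, an interval is reported only for the individuals that pass a selection rule, and the rule changes in response to its earlier decisions. Past observations are then no longer exchangeable with the selected one. Bao et al. (2024) proposed Calibration after Adaptive Pick (CAP), which restores exchangeability by calibrating on a subset of the past. They observed that their pick is conservative and sometimes gives infinite intervals. This paper asks how far any pick can improve on it.

Formally, let $(X_t,Y_t)$, $t\ge0$, be i.i.d., and let $P$ be the law of the Euclidean feature $X_t$. The decision at time $t$ is $S_t=\Pi_t(X_t)\in\{0,1\}$. The rule is *decision-driven*, meaning that the function $\Pi_t$ is determined by $S_0,\dots,S_{t-1}$. Given a fixed model $\widehat\mu$, put $R_s=|Y_s-\widehat\mu(X_s)|$. When $S_t=1$, one picks $\widehat{\mathcal C}_t\subseteq\{0,\dots,t-1\}$ and reports
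$$
\mathcal I_t=\widehat\mu(X_t)\pm q_\alpha\big(\{R_s\}_{s\in\widehat{\mathcal C}_t}\big).
$$
Here $q_\alpha$ is the $\lceil(1-\alpha)(|\widehat{\mathcal C}_t|+1)\rceil$-th smallest value, or $+\infty$ if there is no such value. The targets are selection-conditional coverage (SCC) and control of the false coverage-statement rate (FCR):
$$
\mathbb P(Y_t\notin\mathcal I_t\mid S_t=1)\le\alpha,\qquad
\mathrm{FCR}(T)=\mathbb E\left[\frac{\sum_{t\le T}S_t\mathbf 1\{Y_t\notin\mathcal I_t\}}{1\vee\sum_{t\le T}S_t}\right]\le\alpha .
$$

We set $\widehat{\mathcal C}_t=\emptyset$ when $S_t=0$. With $p_t=P\{x:\Pi_t(x)=1\}$, our benchmark for $\mathbb E|\widehat{\mathcal C}_t|$ is
$$
b_t=t\,\mathbb E[p_t^2].
$$
This is the expected size obtained by an oracle that, whenever $S_t=1$, applies $\Pi_t$ to $t$ fresh labeled observations.

### 1.1 Our approach: picked sets as homogeneous submatrices

Consider the binary matrix with entries $\Pi_s(X_j)$. For suitable rules, the symmetry conditions of CAP force the picked indices and $t$ to span a submatrix with constant rows. The size of a pick is then limited by a Ramsey-type quantity. Attaining this limit takes more than finding a large submatrix, because the same index set must be returned after every permutation of its features. Our contributions are as follows.

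1. For threshold rules, we give a simple pick of expected size $b_t/4-O(\sqrt{t\log t})$ and show that $1/4$ cannot be improved. On the extremal instance, the pick of CAP has expected size at most one.
2. For rules of dual VC dimension $d\ge 2$, we show that the optimal exponent of $t$ is $1/d$.
3. For arbitrary rules, we show that $\log_2t-O(\log\log t)$ points can always be picked. We also give one rule for which, almost surely, every swap-symmetric pick eventually has fewer than $\log_2t$ points.
4. We show that the symmetry conditions are the cause of this loss. A pick that violates them attains $b_t/2-\sqrt{b_t}$ for every rule, and no valid pick improves the constant $1/2$.

### 1.2 Outline

Section 2 describes swap-symmetric picks and related work. Sections 3, 4 and 5 treat the three classes of rules. Section 6 drops the symmetry conditions, and Section 7 concludes. All proofs are in the Appendix.

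## 2 Swap-symmetric picks

### 2.1 Structure of an adaptive pick

A *pick* computes $\widehat{\mathcal C}_t$ from $x=(x_0,\dots,x_t)$ and, optionally, an independent random seed. It may use full knowledge of the selection rule. Write $x^{(s,t)}$ for $x$ with coordinates $s$ and $t$ exchanged, and let
$$
A_s=\{u:\Pi_s(u)=S_s\}
$$
be the set of features consistent with the decision at time $s$.

**Definition 1.** A pick is *swap-symmetric* if, for every seed and every $x$,
$$
s\in\widehat{\mathcal C}_t(x)\quad\Longrightarrow\quad\widehat{\mathcal C}_t(x^{(s,t)})=\widehat{\mathcal C}_t(x).\tag{P}
$$
It is *homogeneous* if, in addition,
$$
x_j\in A_s\quad\text{for all } s,j\in\widehat{\mathcal C}_t\cup\{t\}.\tag{H}
$$

Condition (P) is the conjunction of conditions (P-1) and (P-2) of Bao et al. (2024). The first makes $S_t\mathbf 1\{s\in\widehat{\mathcal C}_t\}$ invariant under the swap. The second makes the rest of the picked set invariant when this indicator is one. Their own pick is homogeneous. With $\mathcal N_t=\{s<t:\Pi_t(X_s)=1\}$, it is
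$$
\widehat{\mathcal C}_t^{\rm CAP}=\{s\in\mathcal N_t:\ \Pi_i(X_s)=\Pi_i(X_t)\text{ for all }i\in\mathcal N_t\}.
$$

**Proposition 1.** Fix a decision-driven rule.

1. If a swap-symmetric pick returns $C$ on $x$, it returns $C$ after any permutation of the coordinates in $C\cup\{t\}$.
2. Homogeneous picks satisfy SCC at every time, and $\mathrm{FCR}(T)\le\alpha$ for every $T$.
3. For each $t$ and each function $\phi$, there is a deterministic homogeneous pick that maximizes $\mathbb E[S_t\phi(|\widehat{\mathcal C}_t|)]$ among all homogeneous picks, simultaneously for every $P$.

By part 3, any size guarantee obtained with knowledge of $P$ is also attained without it. In Sections 3 to 5, all constructions are homogeneous. All impossibility results hold for the larger class of swap-symmetric picks, including those tailored to $P$.

**Remark 2.1.** An initial labeled set of size $n$ can be treated as $n$ earlier rounds with $\Pi\equiv0$, and our constructions then apply with $t+n$ in place of $t$. The impossibility results of Sections 3 to 5 then bound the number of online observations picked, however large $n$ is.

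### 2.2 Related work

Online FCR control for decision-driven rules originates with Weinstein and Ramdas (2020). Calibration by swapping was developed by Jin and Ren (2024) offline and by Bao et al. (2024) online. Sale and Ramdas (2025) identified an error in an early version of CAP and introduced EXPRESS, whose picked set is contained in $\widehat{\mathcal C}^{\rm CAP}_t$. Their symmetry condition is the conclusion of Proposition 1(1), so it is equivalent to (P) on the selection event. The validity argument in Proposition 1(2) is taken from these papers.

Zheng and Jin (2026) note that such subsets can give vacuous intervals. Their method PEMI calibrates over permutations instead, so it is not a pick in our sense. Humbert et al. (2025) update a threshold at selected times and obtain guarantees with vanishing remainders. We know of no earlier bound on the size achievable by all picks. Table 1 summarizes our results.

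**Table 1.** Worst-case calibration size at time $t$, to leading order.

| Selection rules | CAP and EXPRESS | Best swap-symmetric pick | Best valid pick |
|---|---|---|---|
| Thresholds | mean at most $1$ | $b_t/4$ | $b_t/2$ |
| Dual VC dimension $d\ge2$ | mean at most $1$ | $t^{1/d}$, up to $\log^2t$ | $b_t/2$ |
| Arbitrary | empty | $\log_2t$ | $b_t/2$ |

The gain from bounded dimension parallels Erdős–Hajnal results for graphs (Fox et al., 2019). Our proofs borrow the first-moment bound of Erdős (1947), the nibble of Rödl (1985), the spanning paths of Chazelle and Welzl (1989), and the fingerprint argument of Kleitman and Winston (1982) as used by Alon and Rödl (2005). Lemma A.1 is a simple form of chi-square contraction for one-bit messages (Acharya et al., 2020). The pick in Section 6 applies slice sampling (Neal, 2003) to the permutation weights of Tibshirani et al. (2019), which also underlie PEMI.

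## 3 Adaptive pick for threshold rules

Suppose $\Pi_s(x)=\mathbf 1\{V(x)\le c_s\}$, where $V$ is a fixed score and $c_s\in[-\infty,\infty]$ depends on earlier decisions. This covers thresholds driven by the number of selections, and LORD-type testing with a fixed $p$-value function. Write $V_s=V(X_s)$.

When $S_t=1$, the *median pick* proceeds as follows.

1. Let $c^*$ be the $\lceil t/2\rceil$-th smallest of $c_0,\dots,c_{t-1}$.
2. Split the selected scores into $I_1=(-\infty,c^*\wedge c_t]$ and $I_2=(c^*,c_t]$. Let $I$ be the part containing $V_t$, and put $D=\{j\le t:V_j\in I\}$.
3. Return all $s\in D\setminus\{t\}$ for which $\Pi_s$ is constant on $\{X_j\}_{j\in D}$.

This takes $O(t)$ operations. At least half of the past rules are constant on $I$. The median pick discards the observations whose own rules split the cell, whereas CAP shrinks the cell until none of the relevant rules splits it.

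**Theorem 1.** Let $t\ge2$. All implied constants below are absolute.

1. The median pick is homogeneous. For every threshold rule, every $P$ and every $k\ge1$,
$$
\mathbb E|\widehat{\mathcal C}_t|\ge\frac{b_t}{4}-O(\sqrt{t\log t}),\qquad
\mathbb P(S_t=1,\ |\widehat{\mathcal C}_t|<k)\le\frac{4k}{t}+O\Big(\sqrt{\tfrac{\log t}{t}}\Big).
$$
2. There are a threshold rule and a law $P$ with $b_t=t/2+O(1)$ for which every swap-symmetric pick has $\mathbb E|\widehat{\mathcal C}_t|\le b_t/4+O(\sqrt{t\log t})$. On this instance, $\mathbb E|\widehat{\mathcal C}^{\rm CAP}_t|\le1$.

Taking $k=\lceil1/\alpha\rceil$ shows that the probability of reporting an infinite interval vanishes uniformly over threshold rules. For this class, exact validity costs only a constant fraction of the data.

## 4 Adaptive pick for rules of bounded dimension

We next allow the score itself to change. A rule has *dual VC dimension at most $d$* if no $d+1$ of its possible regions $\{\Pi_s=1\}$ divide the feature space into $2^{d+1}$ nonempty cells. Half-spaces in $\mathbb R^d$ are an example.

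**Theorem 2.** Fix an integer $d\ge2$.

1. For each $\varepsilon\in(0,1)$ there are $c>0$ and $t_0$, depending only on $d$ and $\varepsilon$, with the following property. For $t\ge t_0$, every rule of dual VC dimension at most $d$ admits a homogeneous pick such that, for every $P$,
$$
\mathbb P\big(S_t=1,\ |\widehat{\mathcal C}_t|<c\,t^{1/d}\big)\le\varepsilon .
$$
2. There is a constant $K=K(d)$ such that, for all large $t$, some rule of dual VC dimension at most $d$ and some $P$ satisfy $\mathbb P(S_t=1)\ge1/2$ and
$$
\mathbb P\big(|\widehat{\mathcal C}_t|>K\,t^{1/d}\log^2t\big)\le2t^{-1/d}
$$
for every swap-symmetric pick.

The pick in part 1 replaces the two cells of the median pick by consecutive pieces of a path through the sample that each rule crosses rarely. Part 2 shows that a linear size is already impossible in dimension two.

## 5 Adaptive pick for arbitrary decision-driven selection

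Let $X$ be uniform on $[0,1]$, with binary digits $\beta_0(X),\beta_1(X),\dots$. The *digit rule* is
$$
\Pi_t(x)=\beta_t(x)\oplus S_{t-1},\qquad S_{-1}=0,
$$
where $\oplus$ is addition modulo two. It has $p_t=1/2$ at all times.

**Theorem 3.**

1. Let $k\ge24$ and $t\ge k^62^{k+1}$. Every decision-driven rule admits a deterministic homogeneous pick such that, for every $P$,
$$
\mathbb P(S_t=1,\ |\widehat{\mathcal C}_t|<k)\le13/k .
$$
2. Under the digit rule, every swap-symmetric pick satisfies
$$
\mathbb P(|\widehat{\mathcal C}_t|\ge k)\le\frac{(t2^{-k})^k}{k!}\qquad\text{for all }t,k\ge1 .
$$
Almost surely, $|\widehat{\mathcal C}_t|<\log_2t$ for all large $t$. Moreover, $\mathbb P(\widehat{\mathcal C}^{\rm CAP}_t\ne\emptyset)\le t(3/4)^{t-1}$.

For large $t$, part 1 applies with $k=\lfloor\log_2t-6\log_2\log_2t\rfloor-1$. The two parts therefore match in the leading constant. Swap symmetry never forces infinite intervals to persist, but it can delay finite ones for a time exponential in $1/\alpha$.

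**Remark 5.1.** A finite 95% interval needs 19 calibration points. For $k=19$ and $t\le10^6$, the bound in part 2 is below $2\times10^{-12}$. Hence, under the digit rule with no initial labeled set, any swap-symmetric pick reports only infinite intervals throughout the first million rounds, with probability at least $1-2\times10^{-6}$.

## 6 Adaptive pick beyond swap symmetry

Condition (P) is sufficient for SCC but is not necessary. Suppose $S_t=1$. Among the permutations of $X_0,\dots,X_t$ that reproduce the decisions $S_0,\dots,S_t$, let $w_j$ be the fraction that move the $j$-th observation to the last position. Draw $\xi$ uniformly on $(0,1)$, and define the *slice pick*
$$
\widehat{\mathcal C}_t=\{s<t:\ w_s\ge\xi w_t\}.
$$

**Theorem 4.**

1. For every decision-driven rule and every distribution, the slice pick satisfies SCC, $\mathrm{FCR}(T)\le\alpha$ for all $T$, and
$$
\mathbb E|\widehat{\mathcal C}_t|\ge b_t/2-\sqrt{b_t}.
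$$
2. Let $\alpha\le1/2$ and let $t$ be even. There are a threshold rule and a law $P$ with $b_t\asymp\sqrt t$ such that the following holds. Any pick that satisfies SCC at time $t$ and level $\alpha$ for all distributions of $(X,Y)$ has, under $P$,
$$
\mathbb E|\widehat{\mathcal C}_t|\le\Big(\frac12+\frac1{\alpha t}\Big)b_t .
$$

Under the digit rule, the slice pick has expected size at least $t/8-\sqrt t/2$, against $O(\log t)$ for every swap-symmetric pick. Validity alone costs a factor of two, and this cost is the same for thresholds as for arbitrary rules.

## 7 Conclusion

We have determined how much data the symmetry conditions of CAP allow one to keep: a quarter for thresholds, a power of $t$ under bounded dimension, and $\log_2t$ points in general. For thresholds, the median pick is a direct replacement for the pick of CAP with the same finite-sample guarantees.

Two questions remain. First, Theorem 2 leaves a gap of $\log^2t$. Second, the picks in Theorems 3 and 4 establish what is attainable, and we do not claim that they are computationally efficient. It would be interesting to know whether a polynomial-time homogeneous pick can reach $(1-o(1))\log_2t$.

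## Appendix A. Preliminaries

Write $\mathcal F_t=\sigma(S_0,\dots,S_{t-1})$ and $a_s=P(A_s)$, which is almost surely positive.

### A.1 Auxiliary lemmas

**Lemma A.1.** Given $\mathcal F_t$, the features $X_0,\dots,X_t$ are independent, with $X_s\sim P(\cdot\mid A_s)$ for $s<t$ and $X_t\sim P$. For a fixed nonempty $B\subseteq\{0,\dots,t-1\}$, let $g_B=|B|^{-1}\sum_{s\in B}\mathbf 1_{A_s}/a_s$. Then
$$
\mathbb E\int(g_B-1)^2\,dP\le\frac1{|B|},\qquad\mathbb E\prod_{s\in B}a_s^{-1}\le2^{|B|}.
$$

*Proof.* A given decision sequence determines the sets $A_s$, and it occurs exactly on the product event $\bigcap_{s<t}\{X_s\in A_s\}$. This proves the first claim.

Given $\mathcal F_s$, the set $A_s$ equals $\{\Pi_s=1\}$ with probability $p_s$, and equals its complement otherwise. So $\mathbf 1_{A_s}/a_s-1$ has conditional mean zero in $L^2(P)$, and $\mathbb E[a_s^{-1}\mid\mathcal F_s]\le2$. The squared norm of this function is $a_s^{-1}-1$, which has mean at most one. Orthogonality of martingale differences gives the first bound, and the tower property gives the second. ∎

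**Lemma A.2.** Suppose that $\mathbb P(Y_t\notin\mathcal I_t\mid S_0,\dots,S_t)\le\alpha$ on $\{S_t=1\}$ for every $t$. Then SCC holds and $\mathrm{FCR}(T)\le\alpha$.

*Proof.* SCC follows by averaging. Later decisions are functions of $S_0,\dots,S_t$ and of later features, which are independent of the data up to time $t$ and of the seeds. So the hypothesis also holds given $S_0,\dots,S_T$. Now condition on these decisions in the definition of FCR. ∎

### A.2 Proof of Proposition 1

(1) By (P), the set $\{x:\widehat{\mathcal C}_t(x)=C\}$ is closed under the transpositions $(s,t)$, $s\in C$. These generate all permutations of $C\cup\{t\}$.

(2) By (H) and induction on time, such permutations preserve the decisions. So, given the seed, the decisions and $\widehat{\mathcal C}_t=C$, the residuals indexed by $C\cup\{t\}$ are exchangeable. Miscoverage requires $R_t$ to exceed the $\lceil(1-\alpha)(|C|+1)\rceil$-th smallest of them, which has probability at most $\alpha$. Apply Lemma A.2.

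(3) Call two feature sequences equivalent if they are rearrangements of each other and give the same decisions $S_0,\dots,S_t$. Each class is finite. Given its class, $(X_0,\dots,X_t)$ is uniform on it, whatever $P$ is.

The constraints defining a homogeneous pick link only sequences in the same class. On each class with $S_t=1$, choose a feasible assignment of picked sets that maximizes the class average of $\phi(|\widehat{\mathcal C}_t|)$. This finite problem depends only on the ties among the lexicographically sorted features and on which of their rearrangements lie in the class, so the choice can be made measurably. The resulting pick does at least as well as any homogeneous pick, for each value of that pick's seed. ∎

### A.3 The parity gate

**Lemma A.3.** Suppose that $\Pi_0,\dots,\Pi_{t-1}$ are fixed functions and $\Pi_t\equiv\mathbf 1\{\sum_{s<t}S_s\text{ is even}\}$. Then every swap-symmetric pick at time $t$ is homogeneous.

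*Proof.* Let $s\in\widehat{\mathcal C}_t$, and let $i\neq j$ lie in $\widehat{\mathcal C}_t\cup\{t\}$. Permute the coordinates in $\widehat{\mathcal C}_t\cup\{t\}$ so that $x_i$ is at position $s$ and $x_j$ is at position $t$. By Proposition 1(1), both this sequence and its $(s,t)$ swap have a nonempty pick, so both have $S_t=1$. Their earlier decisions can differ only at time $s$. Equality of the parities gives $\Pi_s(x_i)=\Pi_s(x_j)$. Finally, $\Pi_t$ is constant, so (H) holds. ∎

## Appendix B. Proof of Theorem 1

Let $Q$ be the law of $V(X)$. For $i,j\le t$, put $J_{ij}=[V_i,V_j]$ and $\chi_s^{ij}=\mathbf 1\{c_s\notin[V_i,V_j)\}$. There is $\kappa=O(\sqrt{t\log t})$ such that, with probability at least $1-1/t$, all $i,j$ and all intervals $J$ satisfy
$$
\Big|\sum_{s<t}\chi^{ij}_s\big(\mathbf 1\{V_s\in J_{ij}\}-Q(J_{ij})\big)\Big|\le\kappa,\qquad
\big|\#\{s<t:V_s\in J\}-tQ(J)\big|\le\kappa.\tag{B.1}
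$$
For the first bound, condition on $X_i$ and $X_j$. The terms with $s\ne i,j$ are then bounded martingale differences, because $c_s$ depends only on earlier features. Azuma's inequality and a union bound over $(i,j)$ apply. The second bound is the Dvoretzky–Kiefer–Wolfowitz inequality.

**Part 1.** Condition (H) holds by construction. Swapping a picked position with $t$ therefore preserves the decisions. It also preserves $c^*$, $I$, $D$ and the features indexed by $D$ as a multiset. So (P) holds.

Suppose that $S_t=1$ and that (B.1) holds. Let $i$ and $j$ index the smallest and largest scores in $D$. Then $\Pi_s$ is constant on $\{X_l\}_{l\in D}$ exactly when $\chi^{ij}_s=1$. If $I=I_1$, this holds whenever $c_s\ge c^*$. If $I=I_2$, it holds whenever $c_s\le c^*$. In either case $\sum_{s<t}\chi^{ij}_s\ge t/2$. Since $J_{ij}$ and $I$ contain the same sample points,
$$
|\widehat{\mathcal C}_t|=\sum_{s<t}\chi_s^{ij}\mathbf 1\{V_s\in J_{ij}\}\ge\frac t2Q(J_{ij})-\kappa\ge\frac t2Q(I)-2\kappa .
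$$
The intervals $I_1,I_2$ are independent of $V_t$, and their masses sum to $p_t$. Hence
$$
\mathbb E[S_tQ(I)]=\mathbb E[Q(I_1)^2+Q(I_2)^2]\ge\tfrac12\mathbb E[p_t^2],\qquad\mathbb P(S_t=1,\ Q(I)\le\gamma)\le2\gamma .
$$
Both claims follow, the second by taking $\gamma=2(k+2\kappa)/t$.

**Part 2.** Let $V$ be uniform on $[0,1]$ and $c_s=s/t$ for $s<t$. Let $c_t=1$ if $\sum_{s<t}S_s$ is even, and $c_t=-\infty$ otherwise. The parity is even with probability
$$
\tfrac12\Big(1+\prod_{s<t}(1-2s/t)\Big)=\tfrac12+O(1/t),
$$
since one factor is at most $1/t$ in absolute value. Thus $b_t=t\,\mathbb P(S_t=1)=t/2+O(1)$.

By Lemma A.3, any swap-symmetric pick is homogeneous. Let $i$ and $j$ index the smallest and largest scores in $\widehat{\mathcal C}_t\cup\{t\}$, and put $w=V_j-V_i$. Each picked $s$ has $V_s\in J_{ij}$ and $\chi_s^{ij}=1$. At least $tw-1$ thresholds lie in $[V_i,V_j)$. So, on (B.1),
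$$
|\widehat{\mathcal C}_t|\le w\{t(1-w)+1\}+\kappa\le t/4+1+\kappa .
$$
The pick is empty when $S_t=0$, and the complement of (B.1) contributes at most one to its mean. This gives the upper bound.

Finally, CAP picks only points in the same grid cell as $V_t$. Each cell has length $1/t$, so its expected size is at most one. ∎

## Appendix C. Proof of Theorem 2

We use the spanning path theorem (Chazelle and Welzl, 1989; see Matoušek, 1999, Section 5.4). Combined with the Sauer–Shelah lemma, it states the following. For $d\ge2$ there is a constant $K_d$ such that, for any family of dual VC dimension at most $d$, any $N$ points can be ordered so that each set in the family separates at most $K_dN^{1-1/d}$ consecutive pairs.

### C.1 Proof of part 1

**Construction.** Put $N=t+1$, $\gamma=\varepsilon/16$, $\theta=(\varepsilon\gamma/20)^2$ and $h=\lfloor\theta N^{1/d}/(2K_d)\rfloor$. We partition the observed feature values into groups, using only the multiset $\{X_0,\dots,X_t\}$.

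A value of multiplicity at least $h$ forms its own group. Order the other distinct values along a spanning path for the finitely many regions that the rule could use up to time $t$. Cut this path greedily into groups of total multiplicity in $[h,2h)$, with at most one smaller group left over.

A rule that is nonconstant on a group separates a consecutive pair within it. Therefore each rule splits groups containing at most $2hK_dN^{1-1/d}\le\theta N$ observations in total.

Call a position $s<t$ *spoiled* if $\Pi_s$ splits the group of $X_s$. If $S_t=1$ and $\Pi_t$ does not split the group of $X_t$, pick all unspoiled positions in that group. Otherwise pick nothing. Condition (H) holds. Swapping a picked position with $t$ changes neither the rules nor the groups, so (P) holds too.

**Most positions are in good groups.** Given the multiset and $X_0,\dots,X_{s-1}$, the feature $X_s$ is a uniform draw from the $N-s$ remaining observations. So the number $W$ of spoiled positions satisfies
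$$
\mathbb EW\le\sum_{s<t}\min\Big\{1,\frac{\theta N}{N-s}\Big\}\le2\sqrt\theta N .
$$
Call a position *bad* if its group is split by $\Pi_t$, or has fewer than $h/2$ unspoiled positions before time $t$. In a group of size at least $h$ of the latter kind, more than half of the positions are spoiled or equal to $t$. Thus the number of bad positions is at most $\theta N+h+2(W+1)$, which has mean at most $5\sqrt\theta N+h+2$.

**The test point is typical.** Let
$$
\mathcal E=\{S_t=1,\ |\widehat{\mathcal C}_t|<h/2-1\},\qquad L=\#\{s<t:\Pi_s(X_s)=\Pi_s(X_t)\}.
$$
Swapping $t$ with a position $s$ counted in $L$ preserves $\Pi_0,\dots,\Pi_t$ and the groups. It adds at most one unspoiled position to the group of the original test feature. So, on $\mathcal E$, position $s$ is bad after the swap. By exchangeability,
$$
\mathbb E[L\mathbf 1_{\mathcal E}]\le\sum_{s<t}\mathbb P(s\text{ is bad})\le5\sqrt\theta N+h+2 .
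$$

Let $\rho_s=P\{x:\Pi_s(x)=\Pi_s(X_t)\}$. Since $4\gamma<1/2$, we have $\mathbb P(\rho_s\le4\gamma)\le4\gamma$. By Markov's inequality, with probability at least $1-8\gamma$, at least half of the $\rho_s$ exceed $4\gamma$, and then $\sum_{s<t}\rho_s\ge2\gamma t$. Given $X_t$, the difference $L-\sum_{s<t}\rho_s$ is a martingale sum of variance at most $t/4$. Splitting $\mathcal E$ according to whether $L<\gamma t$ gives
$$
\mathbb P(\mathcal E)\le8\gamma+\frac1{4\gamma^2t}+\frac{5\sqrt\theta N+h+2}{\gamma t}=\frac{3\varepsilon}4+o(1).
$$
For large $t$, this proves the claim with $c=\theta/(8K_d)$. ∎

### C.2 Proof of part 2

Choose a prime $q$ with $t^{1/d}\le q\le2t^{1/d}$, and let $P$ be uniform on $\mathbb F_q^d$. Draw $H_0,\dots,H_{t-1}$ independently and uniformly from the graphs of affine functions $\mathbb F_q^{d-1}\to\mathbb F_q$. Set $\Pi_s=\mathbf 1_{H_s}$ for $s<t$, and use the parity gate at time $t$. For every choice of hyperplanes,
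$$
\mathbb P(S_t=1)=\tfrac12\{1+(1-2/q)^t\}\ge\tfrac12 .
$$
If $d+1$ hyperplanes generated all $2^{d+1}$ cells, their successive intersections would form a strictly decreasing chain of $d+1$ nonempty proper flats, which is impossible. So the dual VC dimension is at most $d$.

By Lemma A.3, a swap-symmetric pick splits as $C_1\cup C_0$. For $s\in C_1$, the hyperplane $H_s$ contains all picked features, and for $s\in C_0$ it contains none.

**The set $C_1$.** If $C_1\ne\emptyset$, the picked features span a proper flat $F$, and $X_s\in F\subseteq H_s$ for all $s\in C_1$. For a fixed flat of dimension $r$ and a fixed $s$, this event has probability at most $q^{r-d}q^{-r-1}=q^{-d-1}$. There are at most $q^{d^2}$ nonempty proper flats, since each is spanned by $d$ points. So, outside an event of probability
$$
q^{d^2}(tq^{-d-1})^{d^2+1}\le1/q,
$$
no flat has more than $d^2$ such indices, and $|C_1|\le d^2$.

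**The set $C_0$.** Call $H$ *sparse* in a nonempty set $W\subseteq\mathbb F_q^d$ if $|H\cap W|<|W|/(2q)$. A random $H$ contains a given point with probability $1/q$, and two given distinct points with probability at most $1/q^2$. So $|H\cap W|$ has mean $|W|/q$ and variance at most $|W|/q$. By Chebyshev's inequality, for independent $X$ and $H$,
$$
\mathbb P(X\in W,\ H\text{ sparse in }W)\le\frac{|W|}{q^d}\cdot\frac{4q}{|W|}=4q^{1-d}.\tag{C.1}
$$

Suppose $C_0\neq\emptyset$. Start with $W=\mathbb F_q^d$. While some $H_s$ with $s\in C_0$ is not sparse in $W$, remove $H_s$ from $W$ and record $s$. The picked features are never removed, and each step shrinks $W$ by a factor at most $1-1/(2q)$. So the recorded set $\mathcal T$ has at most $f=\lfloor2qd\log q\rfloor$ elements.

The final set is $W_{\mathcal T}=\mathbb F_q^d\setminus\bigcup_{s\in\mathcal T}H_s$. Every $s\in C_0\setminus\mathcal T$ has $X_s\in W_{\mathcal T}$ and $H_s$ sparse in $W_{\mathcal T}$. For a fixed $\mathcal T$, given its hyperplanes, the number of $s\notin\mathcal T$ with these two properties is binomial. By (C.1), its mean is at most $4q$.

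Put $\ell=\lceil(f+1)\log(t+1)\rceil$. For large $t$, this binomial variable reaches $\ell$ with probability at most $(4eq/\ell)^\ell\le e^{-\ell}$. There are at most $(t+1)^f$ choices of $\mathcal T$. So $|C_0|\le f+\ell$ outside an event of probability $1/(t+1)$.

The two exceptional events do not depend on the pick, and their total probability is at most $2t^{-1/d}$. By averaging, the same bound holds for some fixed choice of hyperplanes. Outside these events, $|\widehat{\mathcal C}_t|\le d^2+f+\ell=O_d(t^{1/d}\log^2t)$. ∎

## Appendix D. Proof of Theorem 3

### D.1 Proof of part 1

By Proposition 1(3) with $\phi=\mathbf 1\{\cdot\ge k\}$, it suffices to construct a randomized homogeneous pick that knows $P$. On decision sequences of probability zero, we pick nothing.

**Construction.** Put
$$
\eta=k^{-2},\qquad\delta=2^{-k}/k,\qquad m=2k^22^k,
$$
so that $m\delta=2k$. Since $k^4m\le t$, we can fix disjoint blocks $B_{r,i}\subseteq\{0,\dots,t-1\}$ of size $m$, for $1\le r\le k^3$ and $1\le i\le k$. Let
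$$
G=\{x:\ |g_{B_{r,i}}(x)-1|\le1/(2k)\text{ for all }r,i\}.
$$
By Lemma A.1, Chebyshev's inequality and $k\ge24$,
$$
\mathbb P(X_t\notin G)\le k^4\cdot4k^2/m=2k^42^{-k}\le1/k.\tag{D.1}
$$

Start from $U_1=G\cap\{\Pi_t=1\}$ and run stages $r=1,\dots,k^3$. A *candidate* at stage $r$ is a set $C$ with one index from each of $B_{r,1},\dots,B_{r,k}$. It has its own independent uniform seed $\xi_C$, and we write
$$
D_C=U_r\cap\bigcap_{s\in C}A_s,\qquad u_C=P(D_C).
$$
The candidate is *active* if
$$
u_C\ge\delta,\qquad\xi_C\le\eta(mu_C)^{-k},\qquad X_s\in D_C\ \text{ for all }s\in C .
$$
Obtain $U_{r+1}$ from $U_r$ by removing the regions $D_C$ of all active candidates.

An active $C$ *captures* if $X_t\in D_C$. A capturing $C$ is *contested* if another candidate of the same stage captures after some permutation of the features at $C\cup\{t\}$, the identity included. Captures occur in at most one stage, so at most one capturing candidate is uncontested. We pick it if it exists, and pick nothing otherwise.

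**Homogeneity.** Suppose $C$ is picked at stage $r$. All features at $C\cup\{t\}$ lie in $D_C$, which gives (H). Permuting them preserves the decisions and leaves the blocks of earlier stages untouched. So it preserves $U_1,\dots,U_r$ and all regions of stage $r$. Thus $C$ still captures. It is still uncontested, because the same set of rearrangements is examined. This proves (P).

**Captures are frequent.** Condition on $\mathcal F_t$ and on the features and seeds of the stages before $r$. Put $v_C=\prod_{s\in C}(ma_s)^{-1}$. By Lemma A.1, a candidate with $u_C\ge\delta$ captures with probability
$$
\eta(mu_C)^{-k}\cdot\prod_{s\in C}\frac{u_C}{a_s}\cdot u_C=\eta v_Cu_C .
$$
Summing over all candidates of the stage and using $U_r\subseteq G$,
$$
\sum_Cv_Cu_C=\int_{U_r}\prod_{i=1}^kg_{B_{r,i}}\,dP\ge\tfrac12P(U_r).
$$
Candidates with $u_C<\delta$ contribute at most $\delta\sum_Cv_C$ to this sum. By Lemma A.1, this contribution has mean at most $\delta2^k=1/k$.

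Let $L$ be the total number of capturing candidates, and let $u=\mathbb P(X_t\in U_{k^3+1})$. The sets $U_r$ decrease and are independent of $X_t$, so
$$
\mathbb EL\ge k^3\eta\Big(\frac u2-\frac1k\Big)=\frac{ku}2-1.\tag{D.2}
$$

**Contests are rare.** Condition further on the event that a given $C$ captures. The $k+1$ features at $C\cup\{t\}$ then have law $P(\cdot\mid D_C)$, and the other features and seeds of the stage are unaffected.

For a candidate $C'\ne C$ with $u_{C'}\ge\delta$ to contest $C$, three independent events must occur:

- at least one of those $k+1$ features lies in $D_{C'}$;
- $\xi_{C'}\le\eta(mu_{C'})^{-k}$;
- $X_s\in D_{C'}$ for all $s\in C'\setminus C$.

None of these depends on the permutation, so no union bound over permutations is needed. Since $mu_{C'}\ge2k$, their joint probability is at most
$$
(k+1)\,P(D_{C'}\mid D_C)\ \eta\,(2k)^{-|C\cap C'|}\prod_{s\in C'\setminus C}(ma_s)^{-1}.
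$$
For $x\in D_C\subseteq G$, summing block by block gives
$$
\sum_{C'}\mathbf 1_{D_{C'}}(x)\,(2k)^{-|C\cap C'|}\prod_{s\in C'\setminus C}(ma_s)^{-1}
\le\prod_{i=1}^k\Big(g_{B_{r,i}}(x)+\frac1{2k}\Big)\le\Big(1+\frac1k\Big)^k\le e .
$$
So $C$ is contested with conditional probability at most $e(k+1)\eta\le3/k$.

**Conclusion.** Let $L'$ count the contested capturing candidates. Then $\mathbb EL'\le(3/k)\mathbb EL$ and $L-L'\le1$. It follows that $\mathbb EL\le2$ and $\mathbb EL'\le6/k$, and (D.2) gives $u\le6/k$.

If $S_t=1$ and no candidate is picked, then $X_t\notin G$, or $X_t\in U_{k^3+1}$, or $L'\ge1$. With (D.1), these events have total probability at most $13/k$. ∎

### D.2 Proof of part 2

Under the digit rule, $S_t=\bigoplus_{s\le t}\beta_s(x_s)$. Let $s\in\widehat{\mathcal C}_t$, and let $i\ne j$ lie in $\widehat{\mathcal C}_t\cup\{t\}$. As in Lemma A.3, place $x_i$ and $x_j$ at positions $s$ and $t$, and compare with the swapped sequence. Both have $S_t=1$, so
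$$
\beta_s(x_i)\oplus\beta_t(x_j)=\beta_s(x_j)\oplus\beta_t(x_i).
$$
Thus, for each picked $s$, the function $\beta_s\oplus\beta_t$ is constant on the features at $\widehat{\mathcal C}_t\cup\{t\}$. This property passes to subsets of $\widehat{\mathcal C}_t$.

For a fixed set $C$ of size $k$, the $k(k+1)$ bits $(\beta_s\oplus\beta_t)(X_j)$, with $s\in C$ and $j\in C\cup\{t\}$, are independent and fair. So $C$ has the property with probability $2^{-k^2}$, and
$$
\mathbb P(|\widehat{\mathcal C}_t|\ge k)\le\binom tk2^{-k^2}\le\frac{(t2^{-k})^k}{k!}.
$$
For $k=\lceil\log_2t\rceil$ this is at most $1/k!$. The sum over $t$ is at most $\sum_k2^k/k!<\infty$, so the Borel–Cantelli lemma gives the almost sure claim.

Finally, suppose $s\in\widehat{\mathcal C}^{\rm CAP}_t$. Then no $i<t$ with $i\ne s$ has both $\beta_t(X_i)=\beta_t(X_t)$ and $\beta_i(X_s)\ne\beta_i(X_t)$. Given $X_t$, these $t-1$ events are independent, and each has probability $1/4$. A union bound over $s$ completes the proof. ∎

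## Appendix E. Proof of Theorem 4

### E.1 Proof of part 1

**Validity.** Represent the data as $(X_s,Y_s)=z_{\pi(s)}$, where $z_0,\dots,z_t$ are i.i.d. and $\pi$ is an independent uniform permutation. Condition on $z$ and on the decisions, with $S_t=1$. Then $\pi$ is uniform on the permutations that give these decisions. Let $\omega_i$ be the conditional probability that $\pi(t)=i$, so that $w_s=\omega_{\pi(s)}$.

Put $\lambda=\xi\omega_{\pi(t)}$. The pair $(\pi(t),\lambda)$ has density $\mathbf 1\{0<\lambda<\omega_i\}$ at $(i,\lambda)$. Given $\lambda$, the index $\pi(t)$ is therefore uniform on
$$
\{i:\omega_i\ge\lambda\}=\pi(\widehat{\mathcal C}_t\cup\{t\}).
$$
The rank argument of Proposition 1(2) bounds the conditional miscoverage by $\alpha$, and Lemma A.2 applies.

**Size.** Under the same conditioning, the expected size is $\sum_{i\ne j}\min(\omega_i,\omega_j)$. Let $\nu_{ij}$ be the conditional probability that $\pi(t)=i$ and that exchanging the positions of $z_i$ and $z_j$ preserves the decisions. This exchange is a bijection, so $\nu_{ij}=\nu_{ji}\le\min(\omega_i,\omega_j)$.

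A swap of positions $s$ and $t$ preserves the decisions exactly when $X_t\in A_s$ and $X_s\in A$, where $A=\{\Pi_t=1\}$. By Lemma A.1,
$$
\mathbb E|\widehat{\mathcal C}_t|\ge\mathbb E\sum_{s<t}\frac{P(A\cap A_s)^2}{a_s}=\mathbb E\sum_{s<t}\langle\Gamma_s,\mathbf 1_{A\times A}\rangle,
$$
where $\Gamma_s=\mathbf 1_{A_s\times A_s}/a_s$ is a unit vector in $L^2(P\otimes P)$.

Its conditional mean given $\mathcal F_s$ is $\overline\Gamma_s(x,y)=\mathbf 1\{\Pi_s(x)=\Pi_s(y)\}$, and
$$
\langle\overline\Gamma_s,\mathbf 1_{A\times A}\rangle=P(A\cap\{\Pi_s=1\})^2+P(A\cap\{\Pi_s=0\})^2\ge p_t^2/2 .
$$
Martingale orthogonality gives $\mathbb E\|\sum_{s<t}(\Gamma_s-\overline\Gamma_s)\|^2\le t$. Since $\|\mathbf 1_{A\times A}\|=p_t$, the Cauchy–Schwarz inequality yields $\mathbb E|\widehat{\mathcal C}_t|\ge b_t/2-\sqrt{b_t}$. ∎

### E.2 Proof of part 2

Let $P$ be uniform on $[0,1]$ and $B=[0,1/2]$. Set $\Pi_s=\mathbf 1_B$ for $s<t$, and $\Pi_t\equiv\mathbf 1\{\sum_{s<t}S_s=t/2\}$. Then
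$$
b_t=t\,\mathbb P(S_t=1)=t\binom t{t/2}2^{-t}\asymp\sqrt t .
$$

For $\theta\in(0,1)$, give $X$ the law $\theta P(\cdot\mid B)+(1-\theta)P(\cdot\mid B^c)$. Choose $Y$ so that the residual is zero on $B^c$ and is an independent uniform variable on $[1,2]$ on $B$. Given the event $\mathcal E=\{S_t=1,X_t\in B\}$, the law of the data does not depend on $\theta$. Also $\mathbb P(\mathcal E\mid S_t=1)=\theta$. Letting $\theta\to1$ in SCC gives
$$
\mathbb P(Y_t\notin\mathcal I_t\mid\mathcal E)\le\alpha .
$$

On $\mathcal E$, condition on the features and the seed, and put $M=|\widehat{\mathcal C}_t|+1$. Among the $M$ observations indexed by $\widehat{\mathcal C}_t\cup\{t\}$, some number $M_B\le t/2+1$ lie in $B$. They have the largest residuals, in uniformly random order. Miscoverage occurs exactly when $R_t$ is among the $\lfloor\alpha M\rfloor$ largest of the $M$ residuals. Its probability is
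$$
\min\Big\{1,\frac{\lfloor\alpha M\rfloor}{M_B}\Big\}\ge\frac{\alpha M-1}{t/2+1},
$$
where we used $\alpha M\le t/2+1$. Averaging gives $\mathbb E[|\widehat{\mathcal C}_t|\mid\mathcal E]\le t/2+1/\alpha$.

Exchanging the roles of $B$ and $B^c$ gives the same bound on $\{S_t=1,X_t\in B^c\}$. A pick does not use labels, so both bounds hold under the feature law $P$. Hence $\mathbb E|\widehat{\mathcal C}_t|\le(t/2+1/\alpha)\,\mathbb P(S_t=1)$, as claimed. ∎
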